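# REPLACING THE CLARKE CONE BY THE PROTOTANGENT CONE IN THE CALCULUS OF SEMIALGEBRAIC SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ward proved calculus rules for the contingent cone and its convex subcones under a transversality hypothesis on Clarke tangent cones, and showed that the larger prototangent cone $P$ cannot always be used in that hypothesis. We determine the classes of closed semialgebraic sets on which it can. Call such a class admissible if Liusternik's theorem, with its hypothesis stated in terms of $P$, holds on all finite products of members of the class and Euclidean spaces, for all continuous constraint mappings that are differentiable at the base point. We show that the maximal admissible classes correspond bijectively to the following theories: rational cohomology and, for each prime $p$, mod $p$ cohomology and the Morava $K$-theories at $p$. Among subsets of $\mathbb R^n$ there is a largest admissible class exactly when $n\le4$. Within each class, an intersection rule, a sum rule and optimality conditions hold under hypotheses that do not involve the Clarke cone.

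**1. Introduction.** Necessary conditions for optimality are commonly obtained by computing a tangent cone to a feasible set from tangent cones to the sets that define it. Two choices are involved: the cone that is computed, and the cone in terms of which transversality is assumed. This paper concerns the second choice. We work in finite dimensions, with the origin as base point.

DEFINITION 1.1. Let $C\subset\mathbb R^n$ be closed, with $0\in C$.

(a) The *contingent cone* $K_C$ consists of the $y$ such that $t_iy_i\in C$ for some $t_i\downarrow0$ and $y_i\to y$.

(b) The *Ursescu cone* $k_C$ consists of the $y$ such that for every $t_i\downarrow0$ there are $y_i\to y$ with $t_iy_i\in C$.

(c) The *Clarke cone* $T_C$ consists of the $y$ such that for all $t_i\downarrow0$ and $x_i\to0$ in $C$ there are $y_i\to y$ with $x_i+t_iy_i\in C$.

(d) Penot's *prototangent cone* $P_C$ [**13**] is defined as in (c), using only sequences for which $x_i/t_i$ converges.

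The cones $T$ and $P$ are convex, and $T\subset P\subset k\subset K$. The recession cones of $K$ and $k$ are written $K^\infty$ and $k^\infty$.

Let $D$ be closed with $0\in D$, and let $G:\mathbb R^n\to\mathbb R^m$ be strictly differentiable near $0$ with $G(0)=0$. Ward [**18**, Theorem 3.5] proved that if $\nabla G(0)T_D=\mathbb R^m$, then
$$A_D\cap\ker\nabla G(0)\subset A_{D\cap G^{-1}(0)}\tag{1.1}$$
for each of these six cones $A$. His calculus rules come from applying this Liusternik theorem to products of sets. He also showed that $T$ cannot be replaced by $P$ in the hypothesis [**18**, Remark 4.7(d)], and concluded that $T$ appears to be indispensable.

The sets in that counterexample consist of infinitely many disjoint segments, so one might expect tame sets to behave better. Let $\mathcal S$ be the collection of all closed semialgebraic sets containing the origin, in all the spaces $\mathbb R^n$. For $C\in\mathcal S$, the semialgebraic function $\operatorname{dist}(ty,C)/t$ has a limit as $t\downarrow0$. Hence $k_C=K_C$, and it follows that on $\mathcal S$
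$$P_C=k^\infty_C=K^\infty_C,\qquad K_{C\times D}=K_C\times K_D,\qquad P_{C\times D}=P_C\times P_D.$$
Thus Ward's three convex enlargements of $T$ coincide. Tameness alone, however, does not allow $P$ to take the place of $T$.

EXAMPLE 1.2. Let $D:=\{(x,y)\mid x\le0\text{ or }|y|\ge x^2\}$ and $G(x,y):=y$. Then $P_D=K_D=\mathbb R^2$, but $D\cap G^{-1}(0)$ is only a half-line.

DEFINITION 1.3. (a) A set $D\subset\mathbb R^n$ in $\mathcal S$ has the *Liusternik property* if
$$k_{D\cap G^{-1}(0)}=K_D\cap\ker\nabla G(0)\tag{1.2}$$
whenever $G:\mathbb R^n\to\mathbb R^m$ is continuous, is differentiable at $0$, and satisfies
$$G(0)=0,\qquad\nabla G(0)P_D=\mathbb R^m.\tag{1.3}$$

(b) A class $\mathcal F\subset\mathcal S$ is *admissible* if every product $C_1\times\dots\times C_N\times\mathbb R^j$ with $C_i\in\mathcal F$ and $j\ge0$ has the Liusternik property. Repetitions are allowed.

The right side of (1.2) always contains $K_{D\cap G^{-1}(0)}$, so (1.2) implies (1.1) for the five cones other than $T$. We require differentiability of $G$ only at $0$ because this is the natural smoothness for $P$. Unlike $T$, the cone $P$ is preserved by homeomorphisms having an invertible derivative at the base point.

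We ask two questions.

(Q1) Which classes are admissible?

(Q2) Is there a largest one?

To each $C\in\mathcal S$ we attach a family of maps into spheres, called its indices. For a cohomology theory $h$, let $\mathcal E_h$ consist of the sets all of whose indices are nonzero in $h$. Our answer to (Q1) is that $\mathcal F$ is admissible if and only if $\mathcal F\subset\mathcal E_h$, where $h$ is rational cohomology, mod $p$ cohomology, or a Morava $K$-theory (Theorem 5.1). Each of these classes is maximal and no two coincide (Theorem 5.2), so the answer to (Q2) is negative. If only subsets of $\mathbb R^n$ are considered, the answer is affirmative exactly for $n\le4$ (Theorem 5.3).

Earlier sufficient conditions for rules like (1.1) are mainly of two kinds. The first kind is metric, and includes Ward's hypothesis and the tangential transversality of [**2**]. The second assumes that a cone can be mapped continuously, or nearly so, into the set, and uses Brouwer's theorem. It appears in the work of Halkin [**8**], Boltyanskii [**4**], and Martin, Gardner and Watkins [**10**]; see also Sussmann [**17**]. Bressan [**5**] showed that Clarke and Boltyanskii cones cannot be mixed in general, and [**12**] gives conditions under which a Clarke cone is of the second kind. We know of no earlier description of all the classes on which such a rule holds. Sets into which the contingent cone can be mapped semialgebraically with error $o(|z|)$ belong to all of our classes (Proposition 6.1).

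The topology we use is known. The relation between robust zeros and the extension problem for maps into spheres is classical; see Franek and Krčál [**7**], where the stable range also appears. That a product of essential maps may be inessential goes back to Pontryagin [**14**]. Morava $K$-theories enter through the nilpotence theorem of Devinatz, Hopkins and Smith [**6**, **9**]. Lemmas 2.4 and 2.5 are a concrete form of Balmer's description of the homological spectrum of finite spectra [**1**].

Our contribution is the reduction of (Q1) and (Q2) to these facts. The main difficulty is that $G$ couples the factors of a product, whose contingent cones need not be convex.

The paper is organized as follows. §2 collects the topological results. In §3 we define indices and relate them to the Liusternik property, and in §4 we treat products. §5 contains the classification, and §6 the calculus rules and optimality conditions.

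We write $C/t$ for $t^{-1}C$, ri for relative interior, and $C^0$ for the polar of a cone. The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and maximum norms. Convex cones $Q_1,\dots,Q_N\subset\mathbb R^n$ are in *strong general position* if
$$\{(x_1-x_2,\dots,x_1-x_N)\mid x_i\in Q_i\}=\mathbb R^{n(N-1)}.$$
Equivalently, arbitrary translates of the $Q_i$ have a common point.

A *copy* of $C\subset\mathbb R^n$ is a set $\varphi(C\times\mathbb R^j)$, where $j\ge0$ and $\varphi$ is a semialgebraic homeomorphism of $\mathbb R^{n+j}$ that fixes $0$ and has an invertible derivative there. That derivative carries the cones $K$ and $P$ of $C\times\mathbb R^j$ onto those of the copy.

**2. Some topological preliminaries.** Let $\mathcal H$ be the set consisting of rational cohomology $h_0$ and the theories $h_{p,\nu}$, for $p$ prime and $1\le\nu\le\infty$. Here $h_{p,\infty}$ is mod $p$ cohomology. For finite $\nu$, $h_{p,\nu}$ is the $\nu$th Morava $K$-theory at $p$, whose coefficient ring is $\mathbb F_p[v,v^{-1}]$ with $v$ of degree $2p^\nu-2$.

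Each $h\in\mathcal H$ has a graded field of coefficients and satisfies the Künneth formula, and on finite spectra $h^*$ is dual to $h_*$ (see [**9**, **15**]). By a *theory* we mean a member of $\mathcal H$ or stable cohomotopy $\mathbb S$. All of them are multiplicative.

DEFINITION 2.1. A *system* is a triple $\sigma=(X,A,f)$, where $A\subset X$ are compact semialgebraic sets and $f:X\to\mathbb R^m$ is continuous, semialgebraic, and has no zero on $A$. A theory $h$ *detects* $\sigma$ if
$$f^*\omega_m\ne0\quad\text{in }h^m(X,A),$$
where $\omega_m$ is the canonical generator of $h^m(\mathbb R^m,\mathbb R^m\setminus0)$.

The product of two systems is $(X\times X',\,A\times X'\cup X\times A',\,f\times f')$. Let $\iota_j$ be the identity of $[-1,1]^j$, taken relative to the boundary. The systems $\sigma\times\iota_j$ are the *suspensions* of $\sigma$.

Systems are *equivalent* if they are related by homotopy equivalences of pairs, linear automorphisms of $\mathbb R^m$, and homotopies of $f$ without zeros on $A$. Equivalence is compatible with products. Compact semialgebraic pairs can be triangulated, so the following standard facts apply.

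(E1) Detection is unchanged by equivalence and suspension. A system detected by some theory is detected by $\mathbb S$. No theory detects $\sigma$ if $f$ is homotopic, without zeros on $A$, to a map without zeros on $X$.

(E2) If $g:(X',A')\to(X,A)$ and $h$ detects $(X',A',f\circ g)$, then $h$ detects $\sigma$. By excision, the converse holds when $g$ is an inclusion, $X=X'\cup A$, and $A'=X'\cap A$.

(E3) Suppose $f=(f_1,f_2)$ and $A\subset A_1\cup A_2$, where each $(X,A_i,f_i)$ is a system. If $h$ detects $\sigma$, it detects $(X,A_1,f_1)$, because the class of $\sigma$ is a restriction of the cup product of the other two classes.

(E4) A theory in $\mathcal H$ detects a product if and only if it detects each factor.

LEMMA 2.2. *If $\mathbb S$ does not detect $(X,A,f)$ and $\dim X\le2m-4$, then $f|_A$ has a continuous semialgebraic extension to $X$ without zeros.*

PROOF. By Freudenthal's theorem, $[Y,\mathbb R^m\setminus0]\to\mathbb S^{m-1}(Y)$ is bijective for $Y=X$ and $Y=A$. Up to sign, $f^*\omega_m$ is the coboundary of the class of $f|_A$. Exactness and the homotopy extension property therefore give a continuous extension $g$ without zeros.

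Let $g_1$ be a polynomial map close to $g$ on $X$. Let $\theta:X\to[0,1]$ be continuous and semialgebraic, equal to $1$ on $A$, and supported sufficiently near $A$. Then $\theta f+(1-\theta)g_1$ is the required extension. □

A system determines a map of finite spectra
$$\alpha_\sigma:\Sigma^{-m}\Sigma^\infty(X/A)\to S^0,$$
and products of systems correspond to smash products. We say that $h$ detects a map $\alpha:Y\to S^0$ of finite spectra if $\alpha^*1\ne0$. This agrees with Definition 2.1, and for $h\in\mathcal H$ it is equivalent to $h_*\alpha\neq0$.

THEOREM 2.3. *Let $p$ be a prime.*

(a) [**9**, Theorem 3(iii)] *If a map from a finite spectrum to a $p$-local spectrum induces zero in rational homology and in $(h_{p,\nu})_*$ for all $1\le\nu\le\infty$, then some smash power of it is null.*

(b) [**11**, **15**] *For each finite $\nu\ge1$ there is a finite spectrum $F$ such that, for $1\le\mu\le\infty$, $(h_{p,\mu})_*F\ne0$ if and only if $\mu\ge\nu$.*

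LEMMA 2.4. *Let $\Phi$ be a family of systems. If $\mathbb S$ detects every finite product of members of $\Phi$, with repetitions allowed, then some $h\in\mathcal H$ detects every member of $\Phi$.*

PROOF. Write $\Delta(\sigma)$ for the set of $h\in\mathcal H$ that detect $\sigma$. We make three observations.

(i) If $h_0\notin\Delta(\sigma)$, then $\alpha_\sigma$ has finite order $\ell$. In this case $\Delta(\sigma)$ contains only theories $h_{p,\nu}$ with $p$ dividing $\ell$.

(ii) If $h_{p,\infty}\notin\Delta(\sigma)$, then $h_{p,\nu}\notin\Delta(\sigma)$ for large $\nu$. Indeed, when $2p^\nu-2>m$, the Atiyah–Hirzebruch spectral sequence identifies $h_{p,\nu}^m$ naturally with $H^m(\,\cdot\,;\mathbb F_p)$ on pairs of dimension less than $2p^\nu-2$.

(iii) If $\Delta(\sigma)=\emptyset$, then some smash power of $\alpha_\sigma$ is zero. For every power is annihilated by $\ell$, and by Theorem 2.3(a) a high power vanishes after localization at each prime dividing $\ell$.

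Suppose no $h\in\mathcal H$ detects all of $\Phi$. Choose a member not detected by $h_0$. For each of the finitely many primes left by (i), choose a member not detected by $h_{p,\infty}$. By (ii), only finitely many theories in $\mathcal H$ detect all the members chosen so far, and we exclude each by one further choice. By (E4), the product $\sigma$ of the chosen members has $\Delta(\sigma)=\emptyset$. Now (iii) contradicts the hypothesis. □

LEMMA 2.5. (a) *For each map $\alpha:Y\to S^0$ of finite spectra there is another such map $\alpha^c$ with $\alpha\wedge\alpha^c=0$, which is detected by exactly those $h\in\mathcal H$ that do not detect $\alpha$.*

(b) *For distinct $h,h'\in\mathcal H$, some such map is detected by $h$ and not by $h'$.*

(c) *For finite $\nu$, some such map is detected by $h_{p,\nu}$ and by no other member of $\mathcal H$.*

PROOF. (a) Let $i:S^0\to Z$ be the cofiber of $\alpha$, and let $\alpha^c:Z^\vee\to S^0$ be its Spanier–Whitehead dual. Then $\alpha\wedge\alpha^c$ is adjoint to $i\circ\alpha=0$. A theory $h\in\mathcal H$ detects $\alpha^c$ if and only if $i_*1\ne0$, that is, if and only if $1$ is not in the image of $h_*\alpha$. Since the coefficients form a graded field, this means $h_*\alpha=0$.

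(b), (c) Let $F$ be the smash product of the spectrum in Theorem 2.3(b) with the mod $p$ Moore spectrum, and let $\epsilon_{p,\nu}:F\wedge F^\vee\to S^0$ be evaluation. The class $\epsilon_{p,\nu}^*1$ corresponds to the unit map $F\to h\wedge F$, which is null if and only if $h_*F=0$. So the members of $\mathcal H$ detecting $\epsilon_{p,\nu}$ are the $h_{p,\mu}$ with $\mu\ge\nu$. The maps $\epsilon_{p,\nu}$ and $\epsilon_{p,\nu}^c$ give (b), and $\epsilon_{p,\nu}\wedge\epsilon_{p,\nu+1}^c$ gives (c). □

**3. Indices and the Liusternik property.** A *horn* is a set
$$\Omega=\{(r,t)\mid0<r\le r_0,\ 0<t\le r^\kappa\},$$
where $0<r_0<1$ and $\kappa$ is a positive integer. Horns are path connected, and any two contain a third.

A semialgebraic family of pairs is *trivial* over a set of parameters if, over that set, it is semialgebraically homeomorphic to a constant family by a homeomorphism preserving the parameter.

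LEMMA 3.1. *Consider a semialgebraic family of pairs with parameters $q\in Q$ and $r,t>0$, where $Q$ is a nonempty open box in $\mathbb R^l$, $l\ge0$. The family is trivial over $Q'\times\Omega$ for some compact box $Q'\subset Q$ with nonempty interior and some horn $\Omega$.*

PROOF. By Hardt's theorem [**3**, Theorem 9.3.2], the family is trivial over each piece of a finite semialgebraic partition of the parameter set. Refine this partition to a cylindrical decomposition, with the variables in the order $q,r,t$. Take an open cell in $Q$, the lowest band in $r$ above it, and the lowest band in $t$ above that.

The resulting cell contains all points with $q$ in the open cell, $0<r<\beta(q)$ and $0<t<\zeta(q,r)$, for some positive continuous semialgebraic functions $\beta$ and $\zeta$. Choose $Q'$ in the open cell. For small $r$, $\min_{q\in Q'}\zeta(q,r)$ is a positive semialgebraic function of $r$. It therefore exceeds some power $r^\kappa$ near $0$. □

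DEFINITION 3.2. A *test* of $C\in\mathcal S$ is a triple $(z,\Lambda,U)$, where $z\in K_C$, $\Lambda:\mathbb R^n\to\mathbb R^m$ is linear with $\Lambda P_C=\mathbb R^m$, and $U$ is a compact semialgebraic neighborhood of $z$. Put
$$X_t:=(C/t)\cap U,\qquad A_{r,t}:=\{x\in X_t\mid\|\Lambda(x-z)\|\ge r\}.$$
By Lemma 3.1 with $l=0$, the systems $(X_t,A_{r,t},\Lambda(\cdot-z))$ are all equivalent for $(r,t)$ in some horn. Any one of them is called the *index* of the test.

The set $C$ is *$h$-essential* if $h$ detects the index of every test of $C$. We write $\mathcal E_h$ for the class of $h$-essential sets.

The product of tests of $C_1,\dots,C_N$ is a test of $\prod C_i$. Because we use the maximum norm, its index is the product of their indices.

PROPOSITION 3.3. *Every $\mathbb S$-essential set $D$ has the Liusternik property.*

PROOF. Let $G$ be as in Definition 1.3, put $\Lambda:=\nabla G(0)$, and let $z\in K_D\cap\ker\Lambda$. Let $U$ be any closed ball centered at $z$, and fix $r\le r_0$ for the horn of the test $(z,\Lambda,U)$.

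As $t\downarrow0$, the map $G(tx)/t$ tends to $\Lambda(x-z)$ uniformly on $U$. For small $t$, the linear homotopy between these two maps thus has no zero on $A_{r,t}$. By (E1), $G(tx)=0$ for some $x\in X_t$. This holds for all small $t$, and $U$ was arbitrary, so $z\in k_{D\cap G^{-1}(0)}$. □

PROPOSITION 3.4. *Suppose $D\in\mathcal S$ is not $\mathbb S$-essential. Then for some $j$ there is a continuous semialgebraic $G$, differentiable at $0$ and satisfying* (1.3) *for $D':=D\times\mathbb R^j$, such that*
$$K_{D'\cap G^{-1}(0)}\ne K_{D'}\cap\ker\nabla G(0).$$

PROOF. Let $(z,\Lambda,U)$ be a test whose index is not detected by $\mathbb S$. Multiplying it by the test $(0,\mathrm{id},[-1,1]^j)$ of $\mathbb R^j$ suspends the index and adds $j$ to both $n$ and $m$. We may therefore assume $n\le2m-4$.

Put $r(t):=t^{1/\kappa}$ for $0<t\le t_0:=r_0^\kappa$. Along this curve in the horn, the pairs $(X_t,A_{r(t),t})$ form a trivial family with some triangulated fiber $(X,A)$.

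There is a semialgebraic retraction of $X\times(0,t_0]$ onto $X\times\{t_0\}\cup A\times(0,t_0]$. To construct it, reparametrize by $\tau=t_0/t-1$ and treat the simplices outside $A$ in order of decreasing dimension. On a simplex with barycenter $0$ and gauge $\rho$, use
$$(x,\tau)\mapsto\begin{cases}((1+\tau)x,\,0)&\text{if }(1+\tau)\rho(x)\le1,\\ (x/\rho(x),\,(1+\tau)\rho(x)-1)&\text{otherwise.}\end{cases}$$

Apply Lemma 2.2 at $t=t_0$ and compose with this retraction. We obtain maps $g_t:X_t\to\mathbb R^m\setminus0$, jointly continuous and semialgebraic in $(x,t)$, which equal $\Lambda(\cdot-z)$ on $A_{r(t),t}$. After multiplication by a positive function we may assume
$$\|g_t(x)\|=\max\{r(t),\|\Lambda(x-z)\|\}.$$
Then $\|g_t-\Lambda(\cdot-z)\|\le2r(t)$ on $X_t$.

Consider the compact set
$$\Gamma:=\{(x,t)\mid0<t\le t_0,\ x\in D\cap tU\}\cup\{(0,0)\},$$
and define on it
$$\Psi(x,t):=t\,g_t(x/t)-\Lambda(x-tz),\qquad\Psi(0,0):=0.$$
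This map is continuous and semialgebraic, with $\|\Psi\|\le2t^{1+1/\kappa}$. Extend it to $\mathbb R^n\times\mathbb R$ by the semialgebraic Tietze theorem [**3**, Proposition 2.6.9], and truncate each coordinate at $\pm2|t|^{1+1/\kappa}$. Then
$$G(x,t):=\Lambda(x-tz)+\Psi(x,t)$$
has derivative $(x,t)\mapsto\Lambda(x-tz)$ at the origin. So (1.3) holds for $D\times\mathbb R$, and $(z,1)\in K_{D\times\mathbb R}\cap\ker\nabla G(0)$.

However, $G$ has no zero on $\Gamma\setminus\{(0,0)\}$. Every sequence in $D\times\mathbb R$ approaching the origin in the direction $(z,1)$ eventually lies in this set. Hence $(z,1)$ is not in the contingent cone of $(D\times\mathbb R)\cap G^{-1}(0)$. □

**4. Indices of products.** Most tests of a product are not products of tests. To handle them we use pieces of $C/t$ that lie close to a translate of the span of $P_C$.

DEFINITION 4.1. Let $C\in\mathcal S$ and $V:=\operatorname{span}P_C\cong\mathbb R^d$. A *patch* of $C$ consists of:

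(a) a translate $H$ of $V$ and a nonempty convex set $B$, open in $H$, called the *base*;

(b) for all small $t>0$, compact semialgebraic sets $Y'_t\subset Y_t\subset C/t$ and continuous semialgebraic maps $\phi_t:Y_t\to H$ such that
$$\phi_t(Y_t')\cap B=\emptyset,\qquad\lim_{t\downarrow0}\ \sup_{x\in Y_t}\|\phi_t(x)-x\|=0.$$

The systems $(Y_t,Y_t',\phi_t-b)$, $b\in B$, are independent of $b$ up to equivalence. A theory *detects* the patch if it detects these systems for all small $t$. A product of patches is a patch of the product set.

LEMMA 4.2. *Let $(z,\Lambda,U)$ be a test of $C$. Suppose $h$ detects a patch with $Y_t\subset U$ for small $t$, whose base meets $z+\ker\Lambda$. Then $h$ detects the index of the test.*

PROOF. Let $b\in B\cap(z+\ker\Lambda)$. Since $\Lambda V=\mathbb R^m$, there is a linear $\Lambda'$ on $V$ such that $M:=(\Lambda|_V,\Lambda')$ is an isomorphism onto $\mathbb R^d$. Because $B$ is open in $H$, we can fix $r\le r_0$ with $\|M(\phi_t-b)\|\ge2r$ on every $Y'_t$.

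For small $t$ we have $\|\Lambda(\phi_t(x)-x)\|\le r$ on $Y_t$. Then $M(\phi_t-b)$ is homotopic, without zeros on $Y'_t$, to
$$x\mapsto\big(\Lambda(x-z),\ \Lambda'(\phi_t(x)-b)\big).$$
At each point of $Y_t'$, one of these two components has norm at least $r$. By (E3), $h$ detects $\Lambda(\cdot-z)$ on $(Y_t,Y_t\cap A_{r,t})$. Now apply (E2). □

By a *slice* of $C\subset\mathbb R^n$ we mean a system that is equivalent to an index of $C$ and has the form
$$(F,\ F\cap\{\|a\|\ge r\},\ a),\tag{4.1}$$
where $F\subset\mathbb R^m\times\mathbb R^l$ and $a$ is the projection onto $\mathbb R^m$. We also require $m+l\le n$, with equality only if $K_C$ is a linear subspace of dimension $m$. This special form will be needed only in Theorem 5.3.

LEMMA 4.3. *Let $C\subset\mathbb R^n$ be in $\mathcal S$, and write $K=K_C$, $P=P_C$, $V=\operatorname{span}P$. Let $W$ be a subspace with $W+V=\mathbb R^n$ and $W\cap\operatorname{ri}P\ne\emptyset$. Let $O$ be an open neighborhood of a point $z\in K$. Then there is a patch with $Y_t\subset O$, whose base meets $O\cap(z+W)$, and whose systems are all equivalent to a suspension of one slice of $C$.*

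PROOF. We first describe $K$ near a generic point of $\Sigma:=K\cap(z+W)$. The points near which a semialgebraic set is a smooth submanifold are dense in it. Choose such a point $z'\in\Sigma\cap O$.

Fix $w\in W\cap\operatorname{ri}P$. The existence of $w$ shows that $P\cap W$ spans $E_2:=V\cap W$. Since $\Sigma+(P\cap W)\subset\Sigma$, all tangent spaces of $\Sigma$ near $z'$ contain $E_2$. Write
$$V=E_1\oplus E_2,\qquad W=E_2\oplus E_3\oplus E_4,$$
where $E_2\oplus E_3$ is the tangent space of $\Sigma$ at $z'$. Choose bases in these spaces, and use coordinates $x=z'+(\xi_1,\xi_2,\xi_3,\xi_4)$. Near $z'$, the set $\Sigma$ is a graph over $E_2\oplus E_3$ whose derivative in $\xi_2$ vanishes. Thus, near $z'$,
$$\Sigma=\{\xi_1=0,\ \xi_4=\gamma(\xi_3)\},\tag{4.2}$$
with $\gamma$ continuous and $\gamma(0)=0$. We claim that, near $z'$,
$$K\subset\{\xi_4=\gamma(\xi_3)\}.\tag{4.3}$$

Fix $\tau>0$ so small that $z'+\tau w$ lies in an open set where (4.2) is valid. If $x\in K$ is close enough to $z'$, then $\tau w-\xi_1\in P$, because $w\in\operatorname{ri}P$. Hence
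$$x+\tau w-\xi_1=z'+(0,\xi_2+\tau w,\xi_3,\xi_4)$$
lies in $\Sigma$ and in that open set. This proves (4.3).

Choose $\varepsilon>0$ and an open box $Q$ about $0$ in $E_2\oplus E_3$ so that $\|\gamma\|<\varepsilon$ on $Q$, the set
$$U_0:=\{\|\xi_1\|\le\varepsilon,\ (\xi_2,\xi_3)\in Q,\ \|\xi_4\|\le\varepsilon\}$$
lies in $O$, and (4.2) and (4.3) hold on $U_0$. Apply Lemma 3.1 to the sets
$$F_{q,t}:=\{x\in(C/t)\cap U_0\mid(\xi_2,\xi_3)=q\}$$
and their subsets where $\|\xi_1\|\ge r$. This family is trivial over some $Q_2\times Q_3\times\Omega$. Let $q=(q_2,q_3)$ be the center of the box $Q_2\times Q_3$. The systems
$$\sigma:=(F_{q,t},\ F_{q,t}\cap\{\|\xi_1\|\ge r\},\ \xi_1),\qquad(r,t)\in\Omega,$$
are all equivalent.

We next check that $\sigma$ is a slice. Put $z'':=z'+(0,q_2,q_3,\gamma(q_3))\in\Sigma$. Let $U$ be the part of $U_0$ over $Q_2\times Q_3$, and let $\Lambda$ be the projection onto $E_1\cong\mathbb R^m$ along $W$. Then $\Lambda P=E_1$, since $w\in W\cap\operatorname{ri}P$. So $(z'',\Lambda,U)$ is a test. By triviality, its pair is homeomorphic to the pair of $\sigma$ times a box, and its index is therefore equivalent to $\sigma$.

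The system $\sigma$ has the form (4.1) with $l=\dim E_4$, so $m+l\le n$. If equality holds, then $E_2=E_3=0$. In that case $w=0$ and $P=V$, so $K=V+(K\cap W)$ and $\Sigma$ is a translate of the cone $K\cap W$. This cone has an isolated point and must be $\{0\}$. Hence $K=V=E_1$, as required.

Finally, define
$$Y_t:=\{x\in(C/t)\cap U\mid\xi_3=q_3\},\qquad Y_t':=\{x\in Y_t\mid\|\xi_1\|\ge r_0\text{ or }\xi_2\in\operatorname{bd}Q_2\}.$$
Let $\phi_t:Y_t\to z''+V$ replace $\xi_4$ by $\gamma(q_3)$. Every cluster point of points of $Y_t$ as $t\downarrow0$ lies in $K\cap U$. Hence (4.3) gives $\sup\|\phi_t(x)-x\|\to0$.

We thus have a patch whose base is the part of $z''+V$ where $\|\xi_1\|<r_0$ and $\xi_2\in\operatorname{int}Q_2$. This base contains $z''$. The map of its system is $(\xi_1,\xi_2-q_2)$. In the trivialization, contracting $Q_2$ to $q_2$ in the argument of $\xi_1$ shows that this system is equivalent to $\sigma\times\iota_{\dim E_2}$. □

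PROPOSITION 4.4. *Let $C_1,\dots,C_N\in\mathcal S$. For every test of $\prod C_i$ there are slices $\sigma_i$ of $C_i$ such that each theory detecting $\prod\sigma_i$ detects the index of the test. In particular, $\mathcal E_h$ is closed under products for each $h\in\mathcal H$.*

PROOF. Let $(z,\Lambda,U)$ be the test and put $W:=\ker\Lambda$. Let $K_i$ and $P_i$ be the cones of $C_i\subset\mathbb R^{n_i}$, and $V_i:=\operatorname{span}P_i$. Since $\Lambda(\prod P_i)=\mathbb R^m$, the sum $W+\prod V_i$ is the whole space. Linear maps commute with relative interiors [**16**, Theorem 6.6], so $W$ also contains a point $w\in\prod\operatorname{ri}P_i$.

For small $\tau>0$, the point $b:=z+\tau w$ lies in $\operatorname{int}U$, and $b_i\in K_i+\operatorname{ri}P_i\subset K_i$ for each $i$. Choose open sets $O_i$ with $b\in\prod O_i\subset U$.

We move $b$ in $N$ steps within $(z+W)\cap\prod O_i$. Step $i$ produces a patch of $C_i$ inside $O_i$, with base $B_i$. After that step we will have
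$$b_j\in B_j\quad(j\le i),\qquad b_j\in K_j+\operatorname{ri}P_j\quad(j>i).\tag{4.4}$$
Each condition in (4.4) survives the addition of a small element of $V_j$ to $b_j$.

To carry out step $i$, let $W^i:=\{x\in W\mid x_j\in V_j\text{ for }j\ne i\}$, and let $W_i$ be its projection to $\mathbb R^{n_i}$. Then $w_i\in W_i\cap\operatorname{ri}P_i$. Writing $(0,\dots,x_i,\dots,0)$ as an element of $W+\prod V_j$ shows that $W_i+V_i=\mathbb R^{n_i}$. Let $R:W_i\to W^i$ be a linear right inverse of the projection.

Apply Lemma 4.3 to $C_i$, $W_i$ and a neighborhood $O\subset O_i$ of $b_i$. The base $B_i$ of the resulting patch contains a point $b_i'\in O\cap(b_i+W_i)$. Replace $b$ by $b+R(b_i'-b_i)$. For $j\ne i$ this changes $b_j$ by an element of $V_j$, which is as small as we wish if $O$ is small. So we can keep $b\in\prod O_j$ and secure (4.4).

After $N$ steps, the product patch lies in $U$ and its base contains $b\in z+W$. Its systems are equivalent to a suspension of a product of slices. Lemma 4.2 gives the first assertion, and (E4) the second. □

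When the contingent cone is a subspace, one index suffices.

LEMMA 4.5. *Let $C\in\mathcal S$, and suppose $K_C$ is a subspace $V\cong\mathbb R^d$ with orthogonal projection $\pi$. Let $U$ be a compact semialgebraic neighborhood of $0$. A theory $h$ detects the index of $(0,\pi,U)$ if and only if $C$ is $h$-essential. In particular, linear subspaces are $h$-essential for every $h$.*

PROOF. Suppose $h$ detects this index, and let $(z,\Lambda,U')$ be any test. Norms on $V$ refer to its identification with $\mathbb R^d$. Choose $R$ with $Rr_0>\|z\|+1$. Dilating the system with parameters $(r_0,Rt)$ by $R$, we see that for small $t$ the theory $h$ detects $\pi$ on $X:=(C/t)\cap RU$, relative to $\{\|\pi x\|\ge Rr_0\}$.

By homotopy we may replace $\pi$ by $\pi-z$. By (E2) we may then enlarge the subspace to $\{\|\pi x-z\|\ge\delta\}$, where $0<\delta\le1$. By excision, $h$ detects $\pi-z$ on the pair
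$$Y_t:=X\cap\{\|\pi x-z\|\le\delta\},\qquad Y_t':=X\cap\{\|\pi x-z\|=\delta\}.$$
Since $K_C=V$, these sets form a patch with $\phi_t=\pi$, whose base is the open $\delta$-cube about $z$. For small $\delta$ and $t$ we have $Y_t\subset U'$, so Lemma 4.2 applies.

The converse is immediate. For a subspace and a convex $U$, the index of $(0,\pi,U)$ is equivalent to $\iota_d$. □

**5. The admissible classes.** We can now answer (Q1). Condition (b) below is the intersection rule, with strong general position assumed for $P$ rather than $T$.

THEOREM 5.1. *For $\mathcal F\subset\mathcal S$, the following are equivalent.*

(a) *$\mathcal F$ is admissible.*

(b) *If each of $D_1,\dots,D_N\subset\mathbb R^n$ is a copy of a member of $\mathcal F$ or of a linear subspace, and $P_{D_1},\dots,P_{D_N}$ are in strong general position, then*
$$K_{D_1\cap\dots\cap D_N}=K_{D_1}\cap\dots\cap K_{D_N}.$$

(c) *$\mathcal F\subset\mathcal E_h$ for some $h\in\mathcal H$.*

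PROOF. Assume (c). By Lemma 4.5 and Proposition 4.4, all products of members of $\mathcal F$ and subspaces are $h$-essential, hence $\mathbb S$-essential. They have the Liusternik property by Proposition 3.3. This proves (a).

To obtain (b), write $D_i=\varphi_i(C_i\times\mathbb R^{j_i})$. On $D:=\prod(C_i\times\mathbb R^{j_i})$ use
$$G(x_1,\dots,x_N):=\big(\varphi_1(x_1)-\varphi_i(x_i)\big)_{i=2}^N.$$
Strong general position is precisely (1.3). If $y\in\bigcap K_{D_i}$, then $(\nabla\varphi_i(0)^{-1}y)_i\in k_{D\cap G^{-1}(0)}$ by (1.2). Applying $\varphi_1$ to the first component gives $y\in K_{\bigcap D_i}$. The opposite inclusion always holds.

For the converses, consider the following statement.

(*) For each product $D=C_1\times\dots\times C_N\times\mathbb R^j\subset\mathbb R^n$ with $C_i\in\mathcal F$, and each semialgebraic $G$ as in Definition 1.3, one has $K_{D\cap G^{-1}(0)}=K_D\cap\ker\nabla G(0)$.

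Clearly (a) implies (*). To derive (*) from (b), take the following subsets of $\mathbb R^n\times\mathbb R^m$: the $N$ cylinders $\{x_i\in C_i\}$, the subspace $\mathbb R^n\times\{0\}$, and the graph of $G$. The graph is a copy of that subspace under $(x,u)\mapsto(x,u+G(x))$. By (1.3), arbitrary translates of the prototangent cones of these sets have a common point. The intersection of the sets is $(D\cap G^{-1}(0))\times\{0\}$, so (*) follows.

Now assume (*). By Proposition 3.4, every product of members of $\mathcal F$ is $\mathbb S$-essential. Every finite product of indices of members of $\mathcal F$ is an index of such a product, and is therefore detected by $\mathbb S$. Lemma 2.4, applied to the family of all these indices, gives (c). □

To compare the classes $\mathcal E_h$, we need sets with prescribed indices. Let $L\subset S^{d-1}\times\mathbb R^l$ be compact and semialgebraic, and suppose its projection $\lambda:L\to S^{d-1}$ is onto. Define
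$$C(L):=\{(su,s^2v)\mid s\ge0,\ (u,v)\in L\}.$$
This set is in $\mathcal S$, and its contingent cone is $\mathbb R^d\times\{0\}$.

Take $U$ to be the product of the Euclidean unit balls of $\mathbb R^d$ and $\mathbb R^l$. For the test $(0,\pi,U)$ and small $t$,
$$X_t=\{(su,ts^2v)\mid0\le s\le1,\ (u,v)\in L\}$$
is the cone over $L$. For small $r$, the set $A_{r,t}$ deformation retracts onto the base of this cone. So the stable map of the index is the stable class of $\lambda$.

Every nonzero map $\alpha:Y\to S^0$ of finite spectra arises in this way. Indeed, some suspension of $\alpha$ is represented by a map from a compact polyhedron to a sphere. We may take that map to be semialgebraic, and it is onto because it is not null-homotopic. Let $L$ be its graph, and write $C[\alpha]:=C(L)$. By Lemma 4.5,
$$C[\alpha]\in\mathcal E_h\iff h\text{ detects }\alpha.\tag{5.1}$$

THEOREM 5.2. (a) *The classes $\mathcal E_h$, $h\in\mathcal H$, are pairwise distinct, and they are exactly the maximal admissible subclasses of $\mathcal S$.*

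(b) *Let $h\in\mathcal H$ and $C\in\mathcal S\setminus\mathcal E_h$. There is a $C'\in\mathcal E_h$, whose contingent cone is a subspace, such that $C\times C'\times\mathbb R^j$ lacks the Liusternik property for some $j$.*

(c) *For each prime $p$ and finite $\nu\ge1$, some set belongs to $\mathcal E_{h_{p,\nu}}$ and to no other maximal admissible class.*

PROOF. For (b), let $\sigma$ be an index of $C$ not detected by $h$. By Lemma 2.5(a), $h$ detects $\alpha_\sigma^c$, so $C':=C[\alpha^c_\sigma]$ lies in $\mathcal E_h$. The product $C\times C'$ has an index with stable map $\alpha_\sigma\wedge\alpha_\sigma^c=0$. Proposition 3.4 now proves (b).

Each $\mathcal E_h$ is admissible by Theorem 5.1, and maximal by (b). Every admissible class lies in one of them, again by Theorem 5.1. Their distinctness, and part (c), follow from (5.1) and parts (b) and (c) of Lemma 2.5. □

All powers of the set constructed in (c) have the Liusternik property, although its index at the origin vanishes in ordinary cohomology over every field.

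We next determine the dimension in which (Q2) first has a negative answer. Let $\mathcal S_n$ consist of the members of $\mathcal S$ lying in $\mathbb R^n$.

THEOREM 5.3. (a) *If $n\le3$, the class $\mathcal E_h\cap\mathcal S_n$ is the same for all $h\in\mathcal H$.*

(b) *For $n=4$ these classes are not all equal, but $\mathcal E_{h_0}\cap\mathcal S_4$ contains the others.*

(c) *$\mathcal S_n$ has a largest admissible subclass if and only if $n\le4$.*

PROOF. We first show that a system (4.1) with $m\le1$ or $l\le1$ is detected either by all theories or by none. Write $F':=F\cap\{\|a\|\ge r\}$.

For $m=0$, detection means $F\ne\emptyset$. Let $m=1$. If some component of $F$ meets both $\{a\ge r\}$ and $\{a\le-r\}$, a path in that component pulls the system back to one equivalent to $\iota_1$. Otherwise $a|_{F'}$ extends to $F$ without zeros.

If $l\le1$, we may assume $l=1$ and $F\subset\mathbb R^m\times[-R,R]$. Let $Q:=(-r,r)^m$, and regard $S^{m+1}$ as the one-point compactification of $Q\times\mathbb R$. Within this sphere, the stable map of the system is represented by the inclusion
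$$F/F'=\big(F\cap(Q\times\mathbb R)\big)\cup\{\infty\}\ \subset\ \big(Q\times[-R,R]\big)\cup\{\infty\}\simeq S^m.$$
Its Spanier–Whitehead dual is the inclusion of complements
$$S^0\simeq Q\times(\mathbb R\setminus[-R,R])\ \subset\ (Q\times\mathbb R)\setminus F.$$
If the two pieces on the left lie in one component of the right side, this inclusion is null-homotopic. Otherwise it has a left homotopy inverse. So the stable map of the system is zero or has a right inverse, which proves the assertion.

Now let $C\in\mathcal S_n$ be $\mathbb S$-essential. If $n\le3$, every slice of $C$ has $m\le1$ or $l\le1$, and so is detected by every theory. By Proposition 4.4 with $N=1$, the set $C$ belongs to every $\mathcal E_h$. This proves (a).

For $n=4$ the same argument applies unless some slice has $m=l=2$, in which case $K_C$ is a plane. Consider then the index $(X,A,\pi)$ of Lemma 4.5, with $U$ a Euclidean ball. By the local conic structure theorem [**3**, Theorem 9.3.6], $X$ is contractible. Hence $H^2(X,A;\mathbb Z)\cong H^1(A;\mathbb Z)$, which is torsion free. If $h_0$ did not detect the index, then $\pi:A\to\mathbb R^2\setminus0$ would be null-homotopic and would extend over $X$. This is impossible for an $\mathbb S$-essential set. Thus $C\in\mathcal E_{h_0}$ in all cases.

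Let $L_1:=\{(\zeta^2,\zeta)\mid\zeta\in\mathbb C,\ |\zeta|=1\}$. The set $C_1:=C(L_1)\subset\mathbb R^4$ has as its stable map the map of degree $2$. It therefore lies in $\mathcal E_{h_0}$ and not in $\mathcal E_{h_{2,\infty}}$. This completes (b). Together with Theorem 5.1, parts (a) and (b) give a largest admissible subclass for $n\le4$.

For $n=5$, embed $\mathbb{RP}^2$ smoothly in $S^4$. By Alexander duality, its complement contains a smooth circle that links it nontrivially mod $2$. Circles in $S^4$ are unknotted, so the complement of this circle is diffeomorphic to $S^2\times\mathbb R^2$. We obtain an embedding of $\mathbb{RP}^2$ in $S^2\times\mathbb R^2$ whose projection to $S^2$ has degree $1$ mod $2$. After a $C^1$-small approximation, its image $L_2$ is semialgebraic.

Then $C_2:=C(L_2)\subset\mathbb R^5$ lies in $\mathcal E_{h_{2,\infty}}$. By Hopf's theorem, its stable map $\alpha$ belongs to
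$$\mathbb S^2(\mathbb{RP}^2)\cong H^2(\mathbb{RP}^2;\mathbb Z)=\mathbb Z/2.$$
So $C_1\times C_2$ has an index with stable map $2\alpha=0$. Thus $\{C_1\}$ and $\{C_2\}$ are admissible, while $\{C_1,C_2\}$ is not. Appending zero coordinates to $L_1$ and $L_2$ places both sets in any $\mathbb R^n$ with $n\ge5$. □

REMARK 5.4. (a) For $h\in\mathcal H$, the class $\mathcal E_h$ contains all copies of its members. Indeed, the Liusternik property is invariant under the homeomorphisms used to define copies. Adjoining copies therefore preserves admissibility, and $\mathcal E_h$ is maximal.

(b) Admissibility cannot be tested with a bounded number of factors. For $N\ge2$, let $\alpha$ be twice a generator of $\mathbb S^2(S^1\cup_{2^N}e^2)=\mathbb Z/2^N$. By Hopf's theorem, $\alpha^{\wedge i}$ is $2^i$ times a generator of a group $\mathbb Z/2^N$. By Lemma 4.5 and Propositions 3.3 and 3.4, the set $C[\alpha]^{N-1}\times\mathbb R^j$ has the Liusternik property for all $j$, while $C[\alpha]^N\times\mathbb R^j$ lacks it for some $j$.

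(c) The mapping in Proposition 3.4 cannot always be chosen strictly differentiable near $0$. Let $L$ be the graph of the Hopf map $\eta:S^3\to S^2$. Paths in $S^2$ lift to $S^3$ with bounded speed, which gives $T_{C(L)}=K_{C(L)}=\mathbb R^3\times\{0\}$. So Ward's theorem applies to $C(L)^4\times\mathbb R^j$ for strictly differentiable $G$. But $\eta^4=0$ stably, so this product lacks the Liusternik property for some $j$. This is the kind of incompatibility found by Bressan [**5**].

**6. Calculus rules and optimality conditions.** We first identify some sets that can be used with any choice of $h$.

PROPOSITION 6.1. *Let $C\in\mathcal S$, and suppose there is a continuous semialgebraic $\psi:K_C\to C$ with $\psi(z)=z+o(|z|)$ as $z\to0$. Then $C\in\mathcal E_h$ for every $h$.*

PROOF. Let $(z,\Lambda,U)$ be a test. As in Proposition 4.4, choose $b\in(z+\ker\Lambda)\cap\operatorname{int}U$ with $b\in K_C+\operatorname{ri}P_C$. Let $Q\subset K_C\cap\operatorname{int}U$ be a cube centered at $b$ in $H:=b+\operatorname{span}P_C$.

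Put $Y_t:=\psi(tQ)/t$ and $Y_t':=\psi(t\operatorname{bd}Q)/t$, and let $\phi_t$ be the orthogonal projection onto $H$. This is a patch whose base is the open cube about $b$ of half the size. For small $t$, the map $\psi(t\,\cdot)/t$ pulls its system back to one equivalent to $\iota_{\dim H}$. Apply (E2) and Lemma 4.2. □

The proposition covers convex members of $\mathcal S$, with $\psi$ the nearest point map. It also covers graphs and epigraphs of Lipschitz semialgebraic functions $g$ with $g(0)=0$, using $\psi(y,a)=(y,\,a+g(y)-g'(0;y))$. Another example is the graph of $|xy|^{2/3}$, for which $P=\mathbb R^2\times\{0\}$ while $T=\{0\}$.

For a lower semicontinuous $f$ with $f(0)=0$, let $f^K$ and $f^P$ be the functions whose epigraphs are $K_{\operatorname{epi}f}$ and $P_{\operatorname{epi}f}$. As in [**18**], put
$$\partial^Pf(0):=\{x'\mid\langle x',y\rangle\le f^P(y)\text{ for all }y\}.$$

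THEOREM 6.2. *Let $f_1,\dots,f_N:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ vanish at $0$, with all their epigraphs in $\mathcal E_h$ for one $h\in\mathcal H$. Assume that no $f_i^K$ takes the value $-\infty$, and that the cones $\operatorname{dom}f_i^P$ are in strong general position. Then $f:=\sum f_i$ satisfies*
$$f^K=\sum f_i^K,\qquad f^P\le\sum f_i^P,\qquad\partial^Pf(0)\subset\sum\partial^Pf_i(0).\tag{6.1}$$

PROOF. Let $D:=\prod\operatorname{epi}f_i$ and $G(x_1,a_1,\dots,x_N,a_N):=(x_1-x_i)_{i=2}^N$. The general position hypothesis is (1.3), and $D$ has the Liusternik property by Theorem 5.1.

If $a_i\ge f_i^K(y)$ for each $i$, then $(y,a_1,\dots,y,a_N)\in k_{D\cap G^{-1}(0)}$. Hence $(y,\sum a_i)\in K_{\operatorname{epi}f}$, and so $f^K\le\sum f_i^K$. The reverse inequality follows from the formula
$$f^K(y)=\liminf_{t\downarrow0,\ y'\to y}f(ty')/t,$$
since no $f_i^K$ takes the value $-\infty$.

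Next, $a_i\ge f_i^P(y)$ means that $f_i^K(z+y)\le f_i^K(z)+a_i$ for all $z$. Summing these inequalities gives $f^P\le\sum f_i^P$.

Finally, the $f_i^P$ are proper and sublinear. Strong general position implies that the relative interiors of their domains have a common point. The last inclusion in (6.1) therefore follows from the convex sum rule [**16**, Theorem 23.8]. □

The requirement of a common $h$ cannot be omitted. For the sets $C_1,C_2$ in the proof of Theorem 5.3, condition (b) of Theorem 5.1 fails for some sets $D_i$, each of which lies in one of the classes. Their indicator functions violate the first formula in (6.1).

COROLLARY 6.3. *Let $0$ be a local minimizer of $f$ on $C_1\cap\dots\cap C_N$, with $f(0)=0$. Suppose that $\operatorname{epi}f$ and all the $C_i$ belong to $\mathcal E_h$ for one $h\in\mathcal H$. Assume that $f^K$ does not take the value $-\infty$, and that $\operatorname{dom}f^P,P_{C_1},\dots,P_{C_N}$ are in strong general position. Then*
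$$f^K(y)\ge0\ \text{ for all }y\in\bigcap K_{C_i},\qquad0\in\partial^Pf(0)+\sum(P_{C_i})^0.$$

PROOF. The epigraph of the indicator function of $C_i$ is $C_i\times\mathbb R_+$, which lies in $\mathcal E_h$ by Propositions 6.1 and 4.4. Let $g$ be the sum of $f$ and these indicator functions. Local minimality gives $0\le g^K\le g^P$. Apply Theorem 6.2 to $g$. □

**7. Conclusions.** For closed semialgebraic sets and continuous constraint mappings differentiable at the base point, the obstruction to using $P$ in the transversality hypothesis is topological. A single set, together with its products with Euclidean spaces, is governed by stable cohomotopy. A calculus also needs products of sets, and this forces the choice of one theory from $\mathcal H$. Each choice gives a maximal class. The choice is immaterial in dimensions up to three, rational cohomology is the best choice in dimension four, and from dimension five on there is no best choice.

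We have not classified the classes of arbitrary closed sets, nor those obtained by admitting only strictly differentiable mappings. Remark 5.4(c) shows that the second problem has a different answer.
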